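# Dimension-free approximate splitting of randomized policies in nonstationary Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimal policies of constrained Markov decision processes (MDPs) usually randomize, and the known bounds on the amount of randomization grow with the number of constraints or with the size of the model. We consider infinite-horizon MDPs with nonstationary data, a countable state space, finite action sets, and a fixed initial distribution. For every policy we find $O(\epsilon^{-5})$ deterministic history-dependent policies such that choosing one of them uniformly at the outset reproduces the probability of each state, and of each state-action pair, in every period to within $\epsilon$. The constant is absolute, and neither discounting nor ergodicity is assumed. We also show that history dependence is necessary. With deterministic Markov policies, or deterministic policies of bounded memory, no number of policies independent of the model guarantees an error bounded away from one. As a corollary, we obtain finite mixtures that preserve finitely many discounted costs exactly and meet any family of bounds on individual probabilities to within $\epsilon$.

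## 1 Introduction

A constrained Markov decision process (MDP) asks for a policy of least cost among those that meet given standards of service or resource use [3]. Such standards are often imposed period by period. In pavement management, for instance, the share of roads in given conditions is restricted year by year [11]. In a queueing system, one may require that congestion be unlikely at all times. Over an infinite horizon these requirements amount to infinitely many constraints, and a policy that meets them may have to randomize forever. Since randomized decisions are hard to implement and to justify, it is natural to ask how much of this randomization is really needed.

For $K$ discounted constraints the answer is known. [8] showed that some optimal policy uses at most $K$ more actions than a deterministic one, and that it splits into a mixture of $K+1$ deterministic policies. [7] gave an algorithm for the splitting. Lee, Epelman, Romeijn, and Smith [14] viewed policies of a finite-state nonstationary MDP as flows in a hypernetwork and derived the bound from a characterization of extreme points. [15] recently extended this theory to Borel spaces. These bounds become void for infinitely many constraints. In particular, the splitting in [14] of a policy that randomizes infinitely often has components that are still randomized.

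Three other results are close to ours. In a finite model with $S$ states, $A$ actions, and $T$ periods, the sampling argument of Maurey [17] and Althöfer [2] matches all state-action probabilities to within $\epsilon$ by $O(\epsilon^{-2}\log(SAT))$ deterministic Markov policies. If the initial state and all transitions are deterministic, the hypernetwork is a network, and integrality of flows shows that $\lceil 1/\epsilon\rceil$ policies suffice. At the other extreme, if the initial distribution and all transitions are nonatomic, one deterministic policy matches finitely many criteria exactly [6], in the tradition of [5].

In this paper we prove that a bound depending only on $\epsilon$ holds for every MDP with countably many states, finite action sets, and a fixed initial distribution. Any policy is matched to within $\epsilon$, at each state and state-action pair in each period, by a uniform lottery over $\lceil(240/\epsilon)^5\rceil$ deterministic history-dependent policies (Theorem 4.1). Thus $O(\log(1/\epsilon))$ random bits, drawn once, replace all later randomization at this accuracy. This number of bits is optimal up to a constant factor. We do not claim that the exponent 5 is optimal, and for infinite models the result is one of existence.

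It is customary to restrict attention to Markov policies, because they generate all hypernetwork flows. For our question this restriction is fatal. Given $M$ and $\epsilon$, we construct a finite-state MDP in which a randomized policy occupies a given state with probability at least $1-\epsilon$ in every period. Under any lottery over $M$ deterministic Markov policies, that probability is at most $\epsilon$ in some period (Theorem 5.1). The same construction rules out bounded memory.

The proof of the main theorem uses both sources of regularity mentioned above. While chance plays little part, we round a network flow. When chance does intervene, it breaks a history into less likely histories, which can be rounded more accurately. Section 3 provides the two tools that connect these regimes. Sections 4 and 5 prove the theorems, and Section 6 returns to constrained problems.

## 2 Problem Formulation

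In each period $n\in\mathbb N$ a system occupies a state $s$ in a finite or countably infinite set $\mathcal S$. An action $a$ is chosen from a finite nonempty set $\mathcal A_n(s)$, and the next state is $s'$ with probability $p_n(s'|s,a)$. The initial distribution is $\beta$. A *history* is a sequence $h=(s_1,a_1,\ldots,s_n)$, and a *policy* assigns to each history a distribution on $\mathcal A_n(s_n)$. A policy is *pure* if all these distributions are point masses, and *Markov* if they depend only on $(n,s_n)$. Thus pure policies are deterministic but may depend on the history.

We call the pairs $(n,s)$ *state nodes* and the triples $(n,s,a)$ *action nodes*. The *visit vector* $x^\pi$ of a policy $\pi$ has one coordinate for each node:

$$x^\pi_n(s)=P^\pi_\beta\{S_n=s\},\qquad x^\pi_n(s,a)=P^\pi_\beta\{S_n=s,\ A_n=a\}.$$

We write $x(v)$ for the coordinate at a node $v$, and $\|x\|=\sup_v|x(v)|$. Every visit vector $x$ is also the visit vector of the Markov policy

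$$\sigma_n(a|s)=x_n(s,a)/x_n(s), \tag{1}$$

defined arbitrarily where $x_n(s)=0$ [4]. A *lottery* selects one of finitely many policies before period 1 and follows it forever. Its visit vector is the corresponding convex combination of their visit vectors.

Let $0<\alpha<1$, and let $d^0,\ldots,d^K$ be uniformly bounded costs. Put

$$D^k(x)=\sum_{n,s,a}\alpha^{n-1}d^k_n(s,a)x_n(s,a).$$

The problem that motivates us is the following optimization over visit vectors:

$$(Q)\qquad \min\ D^0(x)\quad\text{s.t.}\quad D^k(x)\le V_k\ \text{ for } k=1,\ldots,K,\qquad \phi_j(x)\le 0\ \text{ for } j\in J.$$

Here $J$ is an arbitrary set, and $|\phi_j(x)-\phi_j(z)|\le\|x-z\|$ for all $j$. Examples are bounds on any $x_n(s)$ or $x_n(s,a)$, on the upper or lower long-run average of $x_n(s)$, and on its normalized discounted average under any discount factor. For finite $\mathcal S$, a common action set, and $J=\emptyset$, this is the problem of [14]. The costs play no further role until Section 6.

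## 3 Rounding Results

This section presents two lemmas on finite acyclic directed graphs. A node without outgoing arcs is *terminal*. Every other node $u$ carries probabilities $q(u,u')>0$ on its outgoing arcs, and these sum to one. They define a Markov chain that stops at a terminal node.

### 3.1 Rounding flows with losses

Give each nonterminal node $u$ a retention factor $\rho(u)\in[0,1]$. Finitely many tokens $i$ are placed at nodes $u_i$, with weights $0<w_i\le w$. A *routing* chooses for each token a path from $u_i$ to a terminal node. The weight of a token is multiplied by $\rho(u)$ when it leaves $u$. The *load* $Y(u)$ of a routing is the total weight that the tokens have when they are at $u$.

Let $y$ be the expected load when the paths are drawn from the Markov chain, and put

$$\lambda=\sum_i(w-w_i)+\sum_{u\text{ nonterminal}}(1-\rho(u))\,y(u). \tag{2}$$

If $\lambda=0$, then $y$ comes from an ordinary flow with equal tokens. If $\lambda>0$, the weight of a token depends on its whole path, so rounding an ordinary flow introduces a bias. The next lemma removes this bias completely, which will allow us to apply it many times.

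**Lemma 3.1** *There is a random routing whose load satisfies $EY=y$ and $E\|Y-y\|\le w+2\lambda$.*

**Proof:** By scaling, assume $w=1$. We first show that for every cost vector $r$ on the nodes there is a random routing with

$$E\langle r,Y\rangle\le\langle r,y\rangle,\qquad E\|Y-y\|\le 1+2\lambda. \tag{3}$$

Let $V(u)=r(u)$ at terminal nodes. At other nodes let

$$V(u)=r(u)+\rho(u)\min_{u''}V(u''),\qquad c(u,u')=V(u')-\min_{u''}V(u'')\ge0,$$

where $u''$ ranges over the successors of $u$. Suppose a token follows a path $v_0,\ldots,v_k$ to a terminal node and has weight $a_j$ at $v_j$. Since $a_{j+1}=\rho(v_j)a_j$, telescoping gives

$$\sum_{j=0}^k a_jr(v_j)=a_0V(v_0)+\sum_{j=0}^{k-1}a_{j+1}c(v_j,v_{j+1}). \tag{4}$$

Put $f(u,u')=y(u)\rho(u)q(u,u')$. Averaging (4) under the Markov chain yields

$$\langle r,y\rangle=\sum_iw_iV(u_i)+\sum_{(u,u')}f(u,u')c(u,u'). \tag{5}$$

We extend $f$ to an ordinary flow by adding a sink and one unit source for each token. Source $i$ sends $w_i$ to $u_i$ and $1-w_i$ to the sink. A nonterminal node $u$ sends $(1-\rho(u))y(u)$ to the sink, and a terminal node sends $y(u)$. The throughput of each node $u$ is then $y(u)$.

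Flows with integer supplies and integer lower and upper bounds on arcs form an integral polytope [1]. Throughputs can be bounded as well, by splitting each node into two nodes joined by an arc. Hence $f$ is the mean of a random nonnegative integer flow $F$, with the same supplies, whose throughputs satisfy $|F(u)-y(u)|\le1$ for all $u$.

Decompose $F$ into one path per source, and send each token along its path. Call a token *abandoned* if this path enters the sink without passing through a terminal node. An abandoned token continues from its last node to a terminal node along arcs with $c=0$. If its path goes directly to the sink, it does so from $u_i$. This defines a random routing.

Since weights are at most one and $c\ge0$, (4) gives

$$\langle r,Y\rangle\le\sum_iw_iV(u_i)+\sum_{(u,u')}F(u,u')c(u,u').$$

Together with (5), this proves the first inequality in (3). For the second, let $Z$ be the number of abandoned tokens, and let

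$$Z'=\sum_i(1-w_i)+\sum_{u\text{ nonterminal}}(1-\rho(u))F(u).$$

Both have mean $\lambda$. A token that visits $u$ is counted in $F(u)$ or is abandoned, so $Y(u)\le F(u)+Z$. The inequality $\prod_j t_j\ge1-\sum_j(1-t_j)$ for $t_j\in[0,1]$, applied to the tokens counted in $F(u)$, gives $Y(u)\ge F(u)-Z'$. Thus $\|Y-y\|\le1+Z+Z'$, and (3) follows.

Now let $\mathcal C$ be the convex hull of the points $(Y,t)$, where $Y$ is the load of a routing and $t\ge\|Y-y\|$. There are finitely many routings, so $\mathcal C$ is closed. If $(y,1+2\lambda)\notin\mathcal C$, strict separation provides $r$ and $\mu\ge0$ such that every routing satisfies

$$\langle r,Y\rangle+\mu\|Y-y\|>\langle r,y\rangle+\mu(1+2\lambda).$$

This contradicts (3). Therefore $(y,1+2\lambda)\in\mathcal C$, which is the assertion. □

### 3.2 Sampling hitting probabilities

Let $G(u,v)$ be the probability that the chain started at $u$ visits $v$, with $G(v,v)=1$. For a signed measure $\xi$ on the nodes, write $(\xi G)(v)=\sum_u\xi(u)G(u,v)$. The next lemma bounds a sampling error at all nodes at once, with no dependence on their number. Its proof combines the random-map representation of a Markov chain, familiar from [18], with standard symmetrization [13].

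**Lemma 3.2** *Let $\mu_1,\ldots,\mu_k$ be independent random nonnegative measures on the nodes, where $\mu_j$ has total mass at most a constant $b_j$. Then*

$$E\Big\|\sum_j(\mu_j-E\mu_j)G\Big\|\le8\Big(\sum_jb_j^2\Big)^{1/2}.$$

**Proof:** At every nonterminal node draw one successor according to $q$, independently of everything else. The chosen arcs form a forest rooted at the terminal nodes. Let $\mathcal T(v)$ be the subtree consisting of the nodes whose forest path passes through $v$. Because the graph is acyclic, the forest path from $u$ has the law of the chain. Hence $(\xi G)(v)$ is the average of $\xi(\mathcal T(v))$ over forests.

In a depth-first order of the forest, every $\mathcal T(v)$ is an interval. By Jensen's inequality, it therefore suffices to bound

$$E\max_I\Big|\sum_j(\mu_j-E\mu_j)(I)\Big| \tag{6}$$

for an arbitrary fixed order of the nodes, where $I$ ranges over its intervals.

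Let $\kappa_j$ be independent uniform signs. Replacing $E\mu_j$ by an independent copy of $\mu_j$ can only increase (6), and the resulting differences are symmetric. So (6) is at most $2E\max_I|\sum_j\kappa_j\mu_j(I)|$.

Condition on the measures, and let $b_j'\le b_j$ be their masses. Omit those of mass zero, and draw independent nodes $Z_j$ with laws $\mu_j/b'_j$. By Jensen's inequality again, the last expression is at most

$$2E\max_I\Big|\sum_{j:\,Z_j\in I}\kappa_jb'_j\Big|.$$

Given the $Z_j$, sort the indices by the positions of these nodes. Each displayed sum is then a difference of two partial sums of the variables $\kappa_jb'_j$. By Doob's $L^2$ inequality, the expected largest absolute partial sum is at most $2(\sum_jb_j^2)^{1/2}$. The bound follows. □

## 4 Splitting Randomized Policies

We can now state the main result.

**Theorem 4.1** *Consider an MDP with countable state space, finite action sets, and initial distribution $\beta$. Let $x$ be the visit vector of any policy, let $m$ be a positive integer, and put $\delta=\max_s\beta(s)/m$. There is a random $m$-tuple of pure policies $(\pi^1,\ldots,\pi^m)$ such that $\hat x=\frac1m\sum_ix^{\pi^i}$ satisfies*

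$$E\hat x=x,\qquad E\|\hat x-x\|\le240\,\delta^{1/5}. \tag{7}$$

*In particular, if $m\ge(240/\epsilon)^5$, some uniform lottery over $m$ pure policies satisfies $\|\hat x-x\|\le\epsilon$.*

Thus $\lceil5\log_2(240/\epsilon)\rceil$ fair bits always suffice. The case $m=1$ says that a single pure policy is accurate when all atoms of $\beta$ are small.

For a lower bound, take one state and the policy that chooses uniformly among $N$ actions in period 1. Any lottery over $m$ pure policies gives some action probability at least $1/m$, so its error is at least $1/m-1/N$. A bound valid for all models therefore needs $m\ge1/\epsilon$, that is, at least $\log_2(1/\epsilon)$ bits.

We prove the theorem first for finite models and then pass to the limit.

### 4.1 Finite models

Assume that $\mathcal S$ is finite and that the process ends with the action of period $T$. We only use that $\beta(s)/m\le\delta\le1$ for all $s$.

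Let $\sigma$ be given by (1). The *reference chain* moves from $(n,s)$ to $(n,s,a)$ with probability $\sigma_n(a|s)$. For $n<T$, it moves from $(n,s,a)$ to $(n+1,s')$ with probability $p_n(s'|s,a)$. Let $G$ be its matrix of hitting probabilities. At each nonterminal action node, designate one most likely outcome as the *main outcome*. The others are *side outcomes*, and each has probability at most $1/2$.

**Tokens.** A *labeled history* is a sequence $h=(i,s_1,a_1,\ldots,s_n)$ with $1\le i\le m$. It is located at the node $(n,s_n)$ and has weight

$$w(h)=\frac{\beta(s_1)}m\prod_{k<n}p_k(s_{k+1}|s_k,a_k).$$

We construct the $m$ policies by assigning actions to labeled histories. Those currently awaiting an action are called *tokens*. Initially the tokens are the pairs $(i,s)$ of positive weight. When a token $h$ receives an action $a$, it is replaced by the tokens $(h,a,s')$ of positive weight, or by nothing if it lies in period $T$. The total weight of the tokens never exceeds one.

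At any point of the construction, let $\nu$ be the measure that places the weight of each token at its location. Let $X^0$ be the vector to which each labeled history $h$ at $(n,s)$ with assigned action $a$ contributes $w(h)$ at both $(n,s)$ and $(n,s,a)$. Define

$$X=X^0+\nu G.$$

This is the visit vector obtained by following the assigned actions and then using $\sigma$. Initially $X=x$. When no tokens remain, let $\pi^i$ use the actions assigned to histories with label $i$, and arbitrary actions at the other histories, which it reaches with probability zero. At that point $X=\hat x$.

**Stages and rounds.** The construction has stages $l=0,1,\ldots$, which treat the tokens by size, as in algorithms for unsplittable flows [12]. In stage $l$ put

$$\omega=2^{-l}\delta,\qquad \eta=\omega^{1/5}\le1,\qquad L=\lceil1/\eta\rceil\le2/\eta.$$

At the start of the stage all tokens have weight at most $\omega$. A token is *large* if its weight exceeds $\omega/2$. We repeat the following round until no large token remains.

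For $0\le t<T$, let $\ell_h(t)$ be the probability that the reference chain, started at the location of $h$, takes a side outcome from an action node of some period at most $t$. Let

$$\Lambda(t)=\sum_{h\text{ large}}w(h)\ell_h(t).$$

Choose the least $t<T$ with $\Lambda(t)>\eta$, and put $t=T$ if there is none. In either case $\Lambda(t-1)\le\eta$. The large tokens in periods at most $t$ *take part* in the round. There is at least one of them.

Form a graph as in Section 3.1 on the nodes of periods at most $t$:

- A state node has retention factor one and arc probabilities given by $\sigma$.
- An action node of a period before $t$ has a single arc, to its main outcome. Its retention factor is the probability of that outcome.
- The action nodes of period $t$ are terminal.

Sort the participating tokens by decreasing weight and divide them into consecutive groups of $L$, the last possibly smaller. This is the linear grouping of [9]. Let $w_g$ be the largest weight in group $g$, and let $b_g$ be its total weight. Apply Lemma 3.1 to each group independently, with $w=w_g$. Denote the loads by $Y_g$, their means by $y_g$, and the sums of these vectors by $Y$ and $y$.

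The path chosen for a token assigns actions to that token and to its successive extensions by main outcomes, through period $t$. We make these assignments, which completes the round.

The new tokens arise from side outcomes in periods before $t$ and, if $t<T$, from all outcomes in period $t$. A side outcome produces weight at most $\omega/2$. Consequently, after the round all large tokens lie in periods later than $t$, and a stage has at most $T$ rounds. The whole construction terminates because there are finitely many labeled histories.

**The effect of one round.** All expectations in this step are conditional on the earlier rounds. The round adds $Y$ to $X^0$. The weight measure of the new tokens is $R(Y)$, where $R$ is the linear map that carries the loads at action nodes through the outcomes just listed.

Let $\nu'$ be the weight measure of the participating tokens. Splitting the reference chain at its first side outcome, or at its exit from period $t$ if no side outcome occurs earlier, gives $\nu'G=y+R(y)G$. Hence the round changes $X$ by

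$$(Y-y)+R(Y-y)G. \tag{8}$$

This change has mean zero, which proves the first assertion of (7).

The measures $R(Y_g)$ are independent and nonnegative, with masses at most $b_g$. Since $b_g\le L\omega$ and $\sum_gb_g\le1$, we have $\sum_gb_g^2\le L\omega$. Lemma 3.2, applied to the reference chain, gives

$$E\|R(Y-y)G\|\le8\sqrt{L\omega}. \tag{9}$$

To bound the first term of (8), put $e=\sum_g\|Y_g-y_g\|$. The groups are sorted, so $w_g\le b_{g-1}/L$ for $g\ge2$. Their weight ranges lie in $(\omega/2,\omega]$ and have disjoint interiors. Therefore

$$\sum_gw_g\le\omega+\frac1L,\qquad \sum_g\sum_{h\in g}(w_g-w(h))\le\frac{L\omega}2.$$

The second terms in (2), summed over the groups, equal $\Lambda(t-1)\le\eta$. Lemma 3.1 now yields

$$Ee\le\omega+\frac1L+L\omega+2\eta\le6\eta.$$

The summands of $e$ are independent and lie in $[0,b_g]$, so the variance of $e$ is at most $L\omega/4$. Thus

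$$E(e-6\eta)^+\le\tfrac12\sqrt{L\omega}. \tag{10}$$

**The effect of one stage.** In a round with $t<T$, the total weight of the large tokens falls by at least the weight of the new tokens produced by side outcomes. This weight is linear in $Y$, so its conditional mean is $\Lambda(t)>\eta$. The total decrease during the stage is at most one, and at most one round has $t=T$. Hence the expected number of rounds is at most $1/\eta+1\le2/\eta$.

Within a stage, the vectors $Y-y$ of different rounds are supported on disjoint sets of periods. Their norms therefore do not add. By (8), the norm of the change of $X$ during the stage is at most

$$6\eta+\sum_{\text{rounds}}\Big[(e-6\eta)^++\|R(Y-y)G\|\Big].$$

Whether a round takes place is determined by the earlier rounds. By (9), (10), and $\sqrt{L\omega}\le\sqrt2\,\eta^2$, the expectation of this bound is at most

$$6\eta+\frac2\eta\cdot\frac{17}2\sqrt2\,\eta^2\le31\eta.$$

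Summing over the stages, we obtain

$$E\|\hat x-x\|\le31\,\delta^{1/5}\sum_{l\ge0}2^{-l/5}\le240\,\delta^{1/5}.$$

This proves (7) for finite models.

### 4.2 Countable state space and infinite horizon

**Proof of Theorem 4.1:** The set $\Pi_0$ of pure policies is a countable product of finite sets, so it is compact and metrizable. Choose finite sets $\mathcal S^T$ increasing to $\mathcal S$. The $T$th truncated model has horizon $T$, and all states outside $\mathcal S^T$ are replaced by one absorbing state with one action. For large $T$, this state has initial probability at most $\max_s\beta(s)$. Section 4.1 then applies, with the same $\delta$, to the restriction of $\sigma$. Extending the resulting policies arbitrarily gives a probability measure $Q_T$ on $\Pi_0^m$. A subsequence converges weakly to some $Q$.

Fix a node $v$ of period $n$. For large $T$, its visit probabilities under $\pi$ in the original and truncated models differ by at most

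$$g_T(\pi)=P^\pi_\beta\{S_k\notin\mathcal S^T\text{ for some }k\le n\}.$$

On $\Pi_0$, the function $g_T$ depends on finitely many coordinates and is thus continuous. It decreases pointwise to zero, so by Dini's theorem the convergence is uniform. The truncated visit probability of $v$ also depends on finitely many coordinates. Hence its uniform limit $x^\pi(v)$ is continuous on $\Pi_0$. We also have $g_T(\sigma)\to0$.

Passing to the limit shows that, under $Q$, $E\hat x(v)=x(v)$ for every $v$, and

$$E\max_{v\in\mathcal F}|\hat x(v)-x(v)|\le240\,\delta^{1/5}$$

for every finite set $\mathcal F$ of nodes. Monotone convergence gives (7). The last statement follows by choosing an outcome whose error is at most the mean. □

## 5 Necessity of Memory

The pure policies of Section 4 may take different actions at histories that end in the same node. We now show that the number of such actions cannot be bounded independently of the model.

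Call a visit vector $x$ *$M$-supported* if, for each $(n,s)$, at most $M$ actions have $x_n(s,a)>0$. A lottery over $M$ deterministic Markov policies is $M$-supported, whatever its weights. More generally, suppose each of $m$ pure policies bases its action on the period, the state, and a memory with at most $k$ values. Then every lottery over them is $mk$-supported.

**Theorem 5.1** *For every positive integer $M$ and every $0<\epsilon<1$, there is a nonstationary MDP with finitely many states and actions, and with initial state $0$, such that:*

*(a) the Markov policy that chooses actions uniformly has $x_n(0)\ge1-\epsilon$ for all $n$;*

*(b) every $M$-supported visit vector has $x_n(0)\le\epsilon$ for some $n$.*

*For fixed $\epsilon$, the number of states is $2^{O(M)}$.*

The construction lists all branches of a tree in advance, so that each policy meets a branch that is bad for it. This device is familiar from Hoffman's example in discrepancy theory; see [16].

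**Proof:** Put $B=M\ln(1/\epsilon)$ and $N=\lceil(2B+1)/\epsilon\rceil$. The actions are $1,\ldots,N$. For a word $\gamma=a_1\cdots a_j$ in these letters, let $\theta(\gamma)=\sum_i2^{-a_i}$. Build a tree from the empty word by giving each word $\gamma$ with $\theta(\gamma)<B$ the children $\gamma1,\ldots,\gamma N$. The tree is finite, and its leaves satisfy $B\le\theta(\gamma)<B+1/2$. List its words in lexicographic order, with each word preceding its extensions. Let $n(\gamma)$ be the position of $\gamma$ in the list.

Suppose $\gamma$ is not a leaf and the system is in state $0$ in period $n(\gamma)$. Under action $b$, it starts a *trip* with probability $2^{-b}$ and otherwise stays at $0$. A system on this trip is away from $0$ from the next period through the period of the last word beginning with $\gamma b$. It then returns to $0$. Actions have no effect during a trip. No trips start at leaves or after the end of the list.

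During the trip, $\gamma$ is a prefix of the current word. The trip can therefore be represented by the state $(|\gamma|,b)$, since this pair and the period determine the return time. As $|\gamma|<B2^N$, at most $1+N\lceil B2^N\rceil$ states are needed.

Compare the periods $n(\gamma)$ and $n(\gamma a)$. A trip under way in period $n(\gamma)$ started at a proper prefix of $\gamma$ and lasts through all extensions of $\gamma$. A trip started strictly between the two periods has ended by $n(\gamma a)$. A trip started in period $n(\gamma)$ by action $b$ is under way in period $n(\gamma a)$ exactly when $b\ge a$. Hence every visit vector satisfies

$$x_{n(\gamma a)}(0)=x_{n(\gamma)}(0)-\sum_{b\ge a}2^{-b}x_{n(\gamma)}(0,b). \tag{11}$$

For the uniform policy, the sum in (11) is at most $2\cdot2^{-a}/N$. By induction,

$$x_{n(\gamma)}(0)\ge1-\frac{2\theta(\gamma)}N\ge1-\frac{2B+1}N\ge1-\epsilon.$$

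After the end of the list the system is at $0$. This proves (a).

Now let $x$ be $M$-supported. At every nonleaf $\gamma$, some action $a$ has $x_{n(\gamma)}(0,a)\ge x_{n(\gamma)}(0)/M$. For this action, (11) gives

$$x_{n(\gamma a)}(0)\le(1-2^{-a}/M)\,x_{n(\gamma)}(0).$$

Following such actions from the root, we reach a leaf $\gamma$ with $x_{n(\gamma)}(0)\le e^{-\theta(\gamma)/M}\le\epsilon$. This proves (b). □

Thus, to attain any fixed error below one in all models with $S$ states, lotteries over deterministic Markov policies need $\Omega(\log S)$ members. Running the models with $(M,\epsilon)=(j,1/j)$ one after another, for $j=2,3,\ldots$, gives the following.

**Corollary 5.2** *There is an MDP with countable state space and finite action sets in which a randomized Markov policy has $x_n(0)\to1$, while every lottery over finitely many deterministic Markov policies has $\liminf_nx_n(0)=0$.*

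## 6 Consequences for Constrained Problems

We now return to $(Q)$. Because the splitting in Theorem 4.1 is unbiased, the discounted costs can be preserved exactly.

**Corollary 6.1** *Let $x$ be feasible to $(Q)$ and let $\epsilon>0$. There is a lottery over at most $(K+2)\lceil(240/\epsilon)^5\rceil$ pure policies whose visit vector $z$ satisfies $D^k(z)=D^k(x)$ for $k=0,\ldots,K$, and $\phi_j(z)\le\epsilon$ for all $j\in J$.*

**Proof:** Apply Theorem 4.1 with $m=\lceil(240/\epsilon)^5\rceil$. By Fubini's theorem, $ED^k(\hat x)=D^k(x)$. The mean of the bounded random vector

$$\big(D^0(\hat x),\ldots,D^K(\hat x),\|\hat x-x\|\big)$$

is a convex combination of finitely many of its values. Over weights on these outcomes, minimize the average of the last coordinate subject to preserving the other averages. This is a finite linear program with $K+2$ equality constraints, including normalization, and its value is at most $\epsilon$. A basic optimal solution has at most $K+2$ positive weights. The corresponding lottery has the required costs, and $\|z-x\|\le\epsilon$ by the triangle inequality. □

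Constraints on the probabilities of large sets of states call for approximation in total variation, which needs a further assumption. Let $\tau(L)$ be the supremum, over $n$, of the probability that $x$ assigns in period $n$ to the complement of its $L$ most likely states.

**Corollary 6.2** *If $\tau(L)\to0$ as $L\to\infty$, then finite lotteries over pure policies approximate the state distributions of $x$ arbitrarily well in total variation, uniformly over all periods. If the initial state and the transitions are deterministic, this condition is also necessary.*

**Proof:** For any visit vector $z$, the total variation distance in period $n$ is

$$\sum_s(x_n(s)-z_n(s))^+\le\tau(L)+L\|z-x\|. \tag{12}$$

Sufficiency follows from Theorem 4.1. In a deterministic model, a lottery over $m$ pure policies occupies at most $m$ states in each period. The supremum of its distances from $x$ is therefore at least $\tau(m)$. □

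**Example 1** *Consider a controlled queue with states $0,1,2,\ldots$, finitely many actions, and arbitrary time-varying arrival and service laws. Suppose a policy keeps the expected queue length at most $\bar q\ge1$ in every period. Markov's inequality gives $\tau(L)\le\bar q/L$. For $0<\epsilon<1$, take $L=\lceil2\bar q/\epsilon\rceil$ in (12) and apply Theorem 4.1 with accuracy $\epsilon/(2L)$. Then $O(\log(2\bar q/\epsilon))$ initial random bits reproduce the queue-length distribution of every period to within $\epsilon$ in total variation.*

Finally, we consider criteria that aggregate expected rewards by a finitely additive probability $\mu$ on the periods, as in [10]. Such an aggregation need not commute with averaging over infinitely many policies, so the usual argument for the sufficiency of pure policies does not apply. It does commute with finite lotteries.

**Corollary 6.3** *Let $r:\mathcal S\to\mathbb R$ be such that $\{s:|r(s)|>\eta\}$ is finite for every $\eta>0$. Let $\mu$ be a finitely additive probability on all subsets of $\mathbb N$, and put*

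$$U(x)=\int\sum_sr(s)x_n(s)\,\mu(dn).$$

*The supremum of $U$ over pure policies equals its supremum over all policies. On the other hand, there are such an MDP, $r$, and $\mu$ for which this supremum is one and every deterministic Markov policy has value zero.*

**Proof:** For visit vectors $x,z$ and any $\eta>0$,

$$|U(x)-U(z)|\le2\eta+\|x-z\|\sum_{s:\,|r(s)|>\eta}|r(s)|.$$

By Theorem 4.1, finite lotteries over pure policies approximate the value of any policy. Since $U$ is affine, some member of a lottery is at least as good as the lottery. This proves the first statement.

For the second, take the model of Corollary 5.2 and let $r$ be the indicator of state $0$. Consider the sets

$$\{n\ge k:\ x_n^\pi(0)\le1/k\},$$

where $k\in\mathbb N$ and $\pi$ is a deterministic Markov policy. Any finitely many of them intersect, by Corollary 5.2 applied to the uniform lottery over the policies involved. They are therefore contained in an ultrafilter, which contains no finite set. Let $\mu$ be its zero-one valued measure. Then $U(x^\pi)=0$ for every deterministic Markov policy $\pi$, whereas the randomized policy of Corollary 5.2 has value one. □
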